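\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\def\uno{\mathbf{1}}
\def\vol{\mathrm{vol}}
\def\fro{\mathrm{F}}
\def\tr{\mathrm{trace}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Rayleigh quotient proof of the localization theorem
for communities and anti-communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fasino and Tudisco localized the dominant eigenvalues and eigenspace of a
modularity matrix in terms of a Frobenius angle determined by a family of
node sets. Their eigenvalue bounds rest on the Hoffman--Wielandt theorem
for singular values. We prove those bounds in a few lines from the fact
that a Rayleigh quotient is at least the smallest eigenvalue. No
perturbation theorem, majorization or doubly stochastic matrix is needed.
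The trace identity that ends the proof also gives the eigenspace bound, and
sharpens the eigenvalue bounds by a term involving the spectral gap.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the matrix inequalities that justify the spectral search
for communities and anti-communities in a network. Informally, the former
are groups of nodes with more internal edges than chance would predict, and
the latter are groups with fewer. Modularity measures that excess or deficit
\cite{Newman,NG}. After normalization, it is a Rayleigh quotient of a
symmetric matrix $M$.

Fasino and Tudisco \cite{FT} proposed to find both kinds of groups at once
from the eigenpairs of $M$ whose eigenvalues have largest modulus. Their
main result is a localization theorem in two parts: one matrix angle
controls how far these eigenvalues are, in modulus, from the modularities of
$k$ given node sets \cite[Thm.~4.1]{FT}, and how far the eigenspace is from
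the space determined by those sets \cite[Thm.~4.3]{FT}.

The first part is deduced in \cite{FT} from the Hoffman--Wielandt theorem
for singular values, along the lines of the rank-one case \cite{FT16}; we
know of no later simplification. That theorem, which is equivalent to von
Neumann's trace inequality, carries the whole difficulty. Its elementary
proof \cite{Mirsky} passes from singular vectors to doubly stochastic
matrices, and then needs a rearrangement inequality for such matrices.
Another classical route would be to establish Ky Fan's maximum principle
\cite{Fan}, apply it $k$ times, and sum by parts.

Here we give a proof that uses none of those results. They are needed
because the $i$-th eigenvalue of $M$ is generally not an extreme one, so it
cannot be compared with a single Rayleigh quotient. We add to a multiple of
$M$ an auxiliary matrix that moves the lower bound for the spectrum to the
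$i$-th position. The same auxiliary matrix works for every $i$, and it drops
out when the $k$ resulting inequalities are added. For completeness, we also
prove the corollary on orthonormal bases and the theorem on the stochastic
block model \cite[Cor.~4.4, Thm.~5.4]{FT}; for those two statements, known
short arguments suffice.

\subsection{Notations and preliminaries}

We write $\langle A,B\rangle=\tr(A^TB)$ and
$\|A\|_\fro=\langle A,A\rangle^{1/2}$, and $\uno$ is a vector of ones.
Throughout, $M$ is a nonzero real symmetric $n\times n$ matrix with
orthonormal eigenvectors $u_1,\ldots,u_n$ and corresponding eigenvalues
numbered so that
$$
   |\lambda_1|\geq|\lambda_2|\geq\cdots\geq|\lambda_n| .
$$
Ties are broken arbitrarily, and we set $\lambda_{n+1}=0$. We fix
$1\leq k\leq n$ and let $U_1=[u_1,\ldots,u_k]$.

\subsection{Matrix angles}

Let $X=[\chi_1,\ldots,\chi_k]$ have orthonormal columns, and choose
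$X_\perp$ so that $[X,X_\perp]$ is orthogonal (if $k=n$, terms containing
$X_\perp$ are zero). The matrices $\chi_i\chi_i^T$ are orthonormal in the
Frobenius inner product. If $\mathcal{H}(X)$ denotes their span, then the
orthogonal projection of $M$ onto $\mathcal{H}(X)$ is
$$
   H=\sum_{i=1}^k q_i\chi_i\chi_i^T,\qquad q_i=\chi_i^TM\chi_i .
$$
The angle between $M$ and $\mathcal{H}(X)$ has cosine
$c=\|H\|_\fro/\|M\|_\fro$ and sine $s=\|M-H\|_\fro/\|M\|_\fro$. Thus
$c^2+s^2=1$ and
\begin{equation}\label{eq:cos}
   \sum_{i=1}^k q_i^2=c^2\|M\|_\fro^2=c^2\sum_{i=1}^n\lambda_i^2 .
\end{equation}

\section{Modularity of node sets}

Consider an undirected graph on $V=\{1,\ldots,n\}$ with adjacency matrix
$A$, degree vector $d=A\uno$ and volume $\vol(V)=\uno^Td$. A set
$C\subseteq V$ with characteristic vector $\uno_C$ has modularity
$Q(C)=\uno_C^T\widehat M\uno_C$, where $\widehat M$ is a prescribed
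symmetric matrix. The standard choice \cite{Newman,NG} is the Newman--Girvan
matrix
\begin{equation}\label{eq:NG}
   \widehat M=A-dd^T\!/\vol(V).
\end{equation}
Given positive vertex weights $\mu(j)$, let
$W=\mathrm{Diag}(\mu(1),\ldots,\mu(n))$ and $\mu(C)=\sum_{j\in C}\mu(j)$.
For nonempty $C$, the framework of \cite{FT} sets
$$
   M=W^{-1/2}\widehat MW^{-1/2},\qquad
   \chi_C=\frac{W^{1/2}\uno_C}{\sqrt{\mu(C)}},\qquad
   q(C)=\frac{Q(C)}{\mu(C)}=\chi_C^TM\chi_C .
$$
Large positive values of $q(C)$ signal communities, and large negative ones
signal anti-communities.

If $C_1,\ldots,C_k$ are nonempty and pairwise disjoint, then the vectors
$\chi_i=\chi_{C_i}$ are orthonormal and $q_i=q(C_i)$. With this choice the
statements in the next section are those of \cite{FT}. We prove them for
arbitrary $M$ and $X$.

\section{Analysis by Rayleigh quotients}

We use the following identity twice. Let
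$\Phi=\sum_{j=1}^n\varphi_ju_ju_j^T$ with
$\varphi_1\geq\cdots\geq\varphi_n\geq0$. Computing the trace in the
orthonormal basis $[X,X_\perp]$, and then dropping the terms with $j>k$, we
get
\begin{equation}\label{eq:trace}
   \tr(\Phi)-\sum_{i=1}^k\chi_i^T\Phi\chi_i
   =\sum_{j=1}^n\varphi_j\|X_\perp^Tu_j\|_2^2
   \geq\varphi_k\|U_1^TX_\perp\|_\fro^2 .
\end{equation}

\subsection{Eigenvalues}

For the eigenvalue bounds we only need that the left hand side of
\eqref{eq:trace} is nonnegative.

\begin{theorem}[{\cite[Thm.~4.1]{FT}}]\label{thm:values}
If $|q_1|\geq\cdots\geq|q_k|$, then
$$
   \sum_{i=1}^k\lambda_i^2\geq
   c^2\sum_{i=1}^n\lambda_i^2+\sum_{i=1}^k(|\lambda_i|-|q_i|)^2
$$
and
$$
   \sum_{i=1}^k(|\lambda_i|-|q_i|)^2\leq s^2\sum_{i=1}^k\lambda_i^2 .
$$
\end{theorem}

\begin{proof}
Put $q_j=\varphi_j=0$ for $j>k$, and define $\Phi$ by
$$
   \varphi_j=\sum_{m=j}^k|q_m|\,(|\lambda_m|-|\lambda_{m+1}|),
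   \qquad j=1,\ldots,k .
$$
Fix $i\leq k$. The numbers $t_j=\varphi_j-|q_i\lambda_j|$, $1\leq j\leq n$,
satisfy
\begin{equation}\label{eq:sign}
   t_j-t_{j+1}=(|q_j|-|q_i|)(|\lambda_j|-|\lambda_{j+1}|).
\end{equation}
This is nonnegative for $j<i$ and nonpositive for $j\geq i$, so the smallest
of them is $t_i$. Hence every eigenvalue $\varphi_j-q_i\lambda_j$ of
$\Phi-q_iM$ is at least $t_i$, and so is its Rayleigh quotient at $\chi_i$:
$$
   \chi_i^T\Phi\chi_i-q_i^2\geq\varphi_i-|q_i\lambda_i| .
$$
Adding over $i\leq k$ and using \eqref{eq:trace},
\begin{equation}\label{eq:key}
   \sum_{i=1}^k(|q_i\lambda_i|-q_i^2)\geq
   \tr(\Phi)-\sum_{i=1}^k\chi_i^T\Phi\chi_i\geq0 .
\end{equation}
Since $\lambda_i^2=q_i^2+(|\lambda_i|-|q_i|)^2+2(|q_i\lambda_i|-q_i^2)$, the
first claim follows from \eqref{eq:cos} and \eqref{eq:key}. It implies the
second, because
$c^2\sum_{i=1}^n\lambda_i^2\geq(1-s^2)\sum_{i=1}^k\lambda_i^2$.
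\end{proof}

\begin{remark}
The ingredients of this proof are classical. The relation $t_j\geq t_i$ is a
discrete Young inequality: the $\varphi_j$ are values of a convex function
with a supporting line of slope $|q_i|$ at $|\lambda_i|$. Such a function is
a Kantorovich potential for the monotone matching of the two sequences, see
e.g., \cite[Ch.~2]{Villani}. Evaluating a convex function of a matrix on
orthonormal vectors and adding is the device behind Peierls' inequality, see
e.g., \cite{Carlen}. Combining the two reduces all the rearrangement theory
needed here to the sign of the product \eqref{eq:sign}.
\end{remark}

\begin{remark}
Keeping the last term of \eqref{eq:trace} in \eqref{eq:key} gives the
stronger bound
$$
   \sum_{i=1}^k\lambda_i^2\geq
   c^2\sum_{i=1}^n\lambda_i^2+\sum_{i=1}^k(|\lambda_i|-|q_i|)^2
   +2|q_k|(|\lambda_k|-|\lambda_{k+1}|)\|U_1^TX_\perp\|_\fro^2 .
$$
Gap terms of this type occur in the curvature lemma of Vu and Lei
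\cite[Lemma~4.2]{VuLei} and, for $k=1$, in the proof of
\cite[Thm.~2.1]{FT16}. For general $M$ and $X$ the factor $2$ is optimal.
Indeed, let $\lambda_k>\lambda_{k+1}>0$, $\chi_i=u_i$ for $i<k$, and
$\chi_k=u_k\cos\theta+u_{k+1}\sin\theta$. Then
$\|U_1^TX_\perp\|_\fro^2=\sin^2\theta$ and the left hand side of
\eqref{eq:key} is $q_k(\lambda_k-\lambda_{k+1})\sin^2\theta$, so the bound
is an equality for every $\theta$.
\end{remark}

\subsection{Eigenspaces}

The number $\|U_1^TX_\perp\|_\fro^2$ is the sum of the squared sines of the
principal angles between the ranges of $U_1$ and $X$. Its estimate in
\cite{FT} is already elementary. In our setting that argument condenses to
the case $\Phi=M^2$ of \eqref{eq:trace}. We clear denominators, so that
$\lambda_k=0$ is allowed.

\begin{theorem}[{\cite[Thm.~4.3]{FT}}]\label{thm:spaces}
For any ordering of $\chi_1,\ldots,\chi_k$,
$$
   \lambda_k^2\|U_1^TX_\perp\|_\fro^2\leq
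   s^2\|M\|_\fro^2-\sum_{i=1}^k\|M\chi_i-q_i\chi_i\|_2^2 .
$$
\end{theorem}

\begin{proof}
Take $\varphi_j=\lambda_j^2$ in \eqref{eq:trace}. Then
$\chi_i^T\Phi\chi_i=\|M\chi_i\|_2^2=q_i^2+\|M\chi_i-q_i\chi_i\|_2^2$, while
$\tr(\Phi)-\sum_{i=1}^kq_i^2=s^2\|M\|_\fro^2$ by \eqref{eq:cos}.
\end{proof}

The passage from subspaces to bases is standard, see e.g., \cite{YWS}; we
include it to keep the exposition self-contained.

\begin{corollary}[{\cite[Cor.~4.4]{FT}}]
Some orthogonal $k\times k$ matrix $Z$ satisfies
$$
   |\lambda_k|\,\|U_1-XZ\|_\fro\leq\sqrt2\,s\,\|M\|_\fro .
$$
\end{corollary}

\begin{proof}
Let $X^TU_1=P\Sigma R^T$ be a singular value decomposition and let $Z=PR^T$.
The diagonal entries of $\Sigma$ lie in $[0,1]$, hence
$$
   \|U_1-XZ\|_\fro^2=2k-2\,\tr(\Sigma)\leq2k-2\,\tr(\Sigma^2)
   =2\|U_1^TX_\perp\|_\fro^2 .
$$
Now apply Theorem \ref{thm:spaces}.
\end{proof}

\section{The stochastic block model}

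Split $V$ into $k$ nonempty blocks of sizes $n_1,\ldots,n_k$, whose
characteristic vectors are the columns of $\Theta$. In the stochastic block
model, a node of block $i$ and a node of block $j$ are joined with
probability $b_{ij}$, independently of all other pairs; here $B=(b_{ij})$ is
symmetric and nonzero, and loops are allowed. The average modularity matrix
of \cite{FT} is
$$
   \overline M=\overline A-\bar d\,\bar d^{\,T}\!/\nu,\qquad
   \overline A=\Theta B\Theta^T,\qquad \bar d=\overline A\uno,\qquad
   \nu=\sum_{i,j}b_{ij}n_in_j .
$$
That is, the term denotes the matrix \eqref{eq:NG} formed from the expected
adjacency matrix, rather than the entrywise expectation of \eqref{eq:NG}.
Its spectrum is found in \cite{FT} by means of a lemma on inflation
products. The factorization used by Lei and Rinaldo for $\overline A$
\cite[Lemma~2.1]{LR} applies equally to $\overline M$, and makes that lemma
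unnecessary.

\begin{theorem}[{\cite[Thm.~5.4]{FT}}]
Let $N=\mathrm{Diag}(\sqrt{n_1},\ldots,\sqrt{n_k})$,
$\delta=B(n_1,\ldots,n_k)^T$ and $S=N(B-\delta\delta^T\!/\nu)N$. Then
$\overline M$ and $S$ have the same nonzero eigenvalues, with the same
multiplicities. If $Sv=\lambda v$, then the vector $z$ that equals
$v_j/\sqrt{n_j}$ on block $j$ satisfies $\overline Mz=\lambda z$.
\end{theorem}

\begin{proof}
The matrix $Y=\Theta N^{-1}$ has orthonormal columns. From
$\bar d=\Theta\delta$ we get
$\overline M=\Theta(B-\delta\delta^T\!/\nu)\Theta^T=YSY^T$. Completing $Y$
to an orthogonal matrix shows that $\overline M$ is similar to $S$ bordered
by zeros. Finally, $z=Yv$ and $\overline Mz=YSv=\lambda z$.
\end{proof}

\section{Conclusions}

Both parts of the localization theorem of \cite{FT} come from computing one
trace in a basis that contains the vectors $\chi_i$. For the eigenspace it
is the trace of $M^2$. For the eigenvalues it is the trace of the matrix
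obtained by multiplying each gap $|\lambda_j|-|\lambda_{j+1}|$ by the
corresponding modularity $|q_j|$. Beyond that computation, the proof needs
only the spectral theorem and one sign check, and it treats communities and
anti-communities alike, with no assumption on spectral separation.

\end{document}
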